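\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\de{\delta}
\def\ga{\gamma}

\begin{document}
\title{The number of pivots of greedy policy iteration in discounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study policy iteration that switches one action of largest advantage at a time, that is, the simplex method with Dantzig's rule. For $n$ states, $m$ actions and horizon $H=1/(1-\ga)$, the work of Ye and Scherrer bounds the number of pivots by $O(nmH\ln(2H))$. We prove that this bound is sharp in all three parameters for $\ga>1/2$, $n\ge H^3$ and $2n\le m\le n^{O(1)}$. The value $1/2$ is a threshold: for $\ga\le1/2$ the worst case is exactly $m-n$. We also improve the upper bound in two regimes. In particular, for a fixed discount and a bounded number of actions per state, $O(n)$ pivots suffice.
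\end{abstract}

\section{Introduction}

This paper concerns the complexity of policy iteration, one of the basic algorithms of planning and reinforcement learning. We first describe the setting. A Markov decision process (MDP) has $n$ states and a total of $m$ actions, at least one at each state. An action $a$ belongs to one state $s_a$ and has a real cost $c_a$ and a probability vector $P_a$ of next states. We fix a discount $\ga\in(0,1)$ and write
$$
\e:=1-\ga,\qquad H:=1/\e .
$$
A policy $\pi$ selects one action at each state. Its value $v=v^\pi$ is the solution of $v=c_\pi+\ga P_\pi v$, and the goal is to minimize it. The advantage of an action and the largest advantage are
$$
\Delta(a):=v(s_a)-c_a-\ga P_av,\qquad \de(\pi):=\max_a\Delta(a)\ge0 .
$$
A policy is optimal if and only if $\de(\pi)=0$ (see \cite{Put}).

{\bf Simplex Policy Iteration (Dantzig's rule).} Start from a given policy $\pi$ and repeat the following steps.

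(1) Compute $v^\pi$. Stop if $\de(\pi)=0$.

(2) Choose any action $a$ with $\Delta(a)=\de(\pi)$.

(3) Replace the action of $\pi$ at $s_a$ by $a$.

Step (3) is a {\it pivot}, and the resulting sequence of policies is a {\it run}. Different ways of breaking ties may give different runs. Let $N(n,m,\ga)$ be the largest number of pivots in a run, over all MDPs with these parameters and all initial policies.

{\bf Problem.} What is the order of $N(n,m,\ga)$? In particular, is it linear in the number of actions when the discount is fixed?

Ye \cite{Ye} proved that $N=O(nmH\ln(nH))$, so that the method is strongly polynomial for a fixed discount. The best known bound is due to Scherrer \cite{Sch}.

\begin{Theorem}\label{T1.1} There is an absolute constant $C$ such that
$$
N(n,m,\ga)\le C\,nmH\ln(2H).
$$
\end{Theorem}

There were reasons to doubt the factor $n$. Hansen, Miltersen and Zwick \cite{HMZ} removed it from Ye's bound for Howard's policy iteration, which switches all improvable states at once. Hansen, Kaplan and Zwick \cite{HKZ} removed a factor $n$ from the bounds for Dantzig's rule on shortest paths and on deterministic MDPs, the latter due to Post and Ye \cite{PY}.

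The known hard instances are undiscounted or have a discount that tends to one with their size. They include an $\Omega(n^2)$ example for shortest paths \cite{HKZ} and the exponential examples of Fearnley and Savani \cite{FS}, built on the counter of Melekopoglou and Condon \cite{MC}. For recent exponential bounds on Howard's algorithm and on games see \cite{ZY} and \cite{QY}. For a fixed discount we know of no earlier lower bound that is superlinear in $m$.

Our main result is that none of the four factors in Theorem \ref{T1.1} can be reduced (see Example 4 in Section 4).

\begin{Theorem}\label{T1.2} For each integer $K\ge2$ there is $c(K)>0$ such that for $\ga>1/2$, $n\ge H^3$ and $2n\le m\le n^K$ we have
$$
N(n,m,\ga)\ge c(K)\,nmH\ln H .
$$
\end{Theorem}

The next theorem shows that the condition $\ga>1/2$ is exact. It also shows that much weaker conditions on $n$ and $m$ suffice if we give up the logarithm. Here and below $c$ is a positive absolute constant.

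\begin{Theorem}\label{T1.3} {\rm (i)} If $\ga\le1/2$ and $n\ge2$, then $N(n,m,\ga)=m-n$.

{\rm (ii)} If $\ga>1/2$, $n\ge8$ and $m\ge2n$, then $N(n,m,\ga)\ge c\,nm\min(H,2^{n/8})$.
\end{Theorem}

In reinforcement learning one often assumes that each state has at most $A$ actions. Theorem \ref{T1.1} then gives $O(n^2AH\ln(2H))$. In this model the growth in $n$ depends on how the horizon compares with $\log_An$.

\begin{Theorem}\label{T1.4} Consider MDPs with $n$ states and at most $A\ge2$ actions per state.

{\rm (i)} Every run has at most $32nH^2A^{\lceil H\ln(2H)\rceil}$ pivots.

{\rm (ii)} Let $n\ge16$, $\Lambda:=\lceil\log_An\rceil$ and $56\Lambda\le H\le2^{n/8}$. Then some such MDP has a run with at least $c\,n^2AH/\Lambda$ pivots.
\end{Theorem}

In each of our examples the lower bound holds for every run from the specified initial policy, so no tie-breaking rule avoids it.

Section 2 states two general ways of lengthening runs and three upper bounds. They are proved in Section 3. In Section 4 we apply them to specific MDPs and obtain Theorems \ref{T1.2}--\ref{T1.4}. Section 5 discusses what remains open.

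\section{Bounds for the number of pivots. General results.}

From now on an MDP comes with an initial policy. We call $m-n$ its number of {\it spare} actions. Adding an absorbing state with one action, or an action of sufficiently large cost, changes no run. Hence any MDP with at most $n$ states and at most $m-n$ spare actions gives a lower bound for $N(n,m,\ga)$.

Our lower bounds start from an MDP in which two values overtake each other many times, by margins that exceed all available advantages. We use two forms of this property.

{\bf A1.} An MDP satisfies {\bf A1} with parameter $T$ if there are probability vectors $\xi,\xi'$ with the following property. Every run passes, in order, through $T$ policies at which $\sigma:=\xi v-\xi'v$ has alternating signs and $\de<\ga|\sigma|$.

{\bf A2.} An MDP satisfies {\bf A2} with parameters $T$ and $G$ if there are states $X,Y$ with the following property. Every run has an initial segment on which $\sigma:=v(X)-v(Y)$ is nonzero and each pivot is of one of two kinds. A pivot of the first kind leaves $v(X)$ and $v(Y)$ unchanged. A pivot of the second kind, called a {\it reversal}, changes the sign of $\sigma$ and has advantage at most $|\sigma|/G$, where $\sigma$ is taken before the pivot. The segment contains $T$ reversals.

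\begin{Theorem}\label{T2.1} Suppose an MDP satisfies {\bf A1}, and let $f\ge1$. We can add $f$ states with two actions each so that every run has at least $f(T-1)$ pivots.
\end{Theorem}

Under {\bf A2} we gain a further factor of order $G$ with only $O(\log G)$ more states. The proof uses the counter of \cite{MC}, and it enforces the order of pivots by slowing states down, an idea used in \cite{FS}. What we add is a choice of rates for which the discount costs only a constant factor.

\begin{Theorem}\label{T2.2} Suppose an MDP satisfies {\bf A2}. Let $f,R\ge1$ be integers with $2^{R+2}\le G\le H$. We can add $f+R-1$ states with two actions and $R-1$ states with one action so that every run has at least $f\,2^{R-1}(T-1)$ pivots.
\end{Theorem}

We turn to upper bounds. The first one gives half of Theorem \ref{T1.3}(i), and the second one gives Theorem \ref{T1.4}(i).

\begin{Theorem}\label{T2.3} If $\ga\le1/2$, then an action that leaves the policy never returns. Consequently $N(n,m,\ga)\le m-n$.
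\end{Theorem}

\begin{Theorem}\label{T2.4} If each state has at most $A\ge2$ actions, then a run makes at most $32H^2A^{\lceil H\ln(2H)\rceil}$ pivots at any one state.
\end{Theorem}

The third bound shows that Theorem \ref{T1.2} needs some upper restriction on $m$.

\begin{Theorem}\label{T2.5} If $m\ge(nH+1)^{n+1}$, then $N(n,m,\ga)\le10\,nmH$.
\end{Theorem}

\section{Proofs}

We specify an action by its expression $c_a+\ga P_av$. Any expression
$$
c_a+\sum_sw(s)v(s),\qquad w(s)\ge0,\quad\sum_sw(s)\le\ga,
$$
defines an action. It moves to $s$ with probability $w(s)/\ga$, and with the remaining probability to a {\it sink}, an absorbing state of cost zero. We call $w(s)$ the weight on $s$.

Suppose that we add states to an MDP $M$ without altering the actions of $M$. The values and advantages in $M$ do not depend on the new states. Therefore, in any run of the larger MDP, the pivots made inside $M$ form a run of $M$.

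\begin{proof}[Proof of Theorem \ref{T2.1}]
Give each new state the actions $\ga\xi v$ and $\ga\xi'v$. Consider a run, and let $\pi_1,\dots,\pi_T$ be the policies of the original MDP provided by {\bf A1}. Take the last policy of the run whose restriction is $\pi_t$. Either the run ends there or the next pivot is inside the original MDP. In both cases the largest advantage equals $\de(\pi_t)<\ga|\sigma|$. A new state that uses the worse of its actions offers advantage $\ga|\sigma|$, so every new state uses the better one. The better action alternates with $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.2}]
Put $X_0:=X$, $Y_0:=Y$ and $\eta_i:=(2^{i+2}-3)/G$. Since $\e\le1/G$, we have
\begin{equation}\label{3.1}
\eta_1>1/G,\qquad\eta_{i+1}=2\eta_i+3/G>2(\eta_i+\e),\qquad\eta_R\le\ga .
\end{equation}
For $1\le i\le R$ the state $X_i$ has the two actions
$$
(\ga-\eta_i)v(X_i)+\eta_iv(X_{i-1}),\qquad(\ga-\eta_i)v(X_i)+\eta_iv(Y_{i-1}).
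$$
For $1\le i<R$ the state $Y_i$ has the single action
$$
(\ga-\eta_i)v(Y_i)+\eta_i\bigl(v(X_{i-1})+v(Y_{i-1})\bigr)/2 .
$$
We take $f$ copies of $X_R$. Layer $i$ consists of $X_i$ if $i<R$, and of these copies if $i=R$.

Let $\sigma_i:=v(X_i)-v(Y_i)$. For $1\le i<R$ we have
$$
\sigma_i=\pm\frac{\eta_i}{2(\eta_i+\e)}\,\sigma_{i-1},
$$
and for $1\le i\le R$ the unused action at $X_i$ has advantage $\pm\eta_i\sigma_{i-1}$. In both formulas the sign is plus if $X_i$ uses its first action and minus otherwise. By (\ref{3.1}) the numbers $B_i:=\eta_i|\sigma_{i-1}|$ satisfy
$$
|\sigma_0|/G<B_1<\dots<B_R .
$$

Regard a reversal as a pivot in layer $0$. The other pivots of the original MDP in the segment from {\bf A2} do not affect the new states. By the last display, a pivot in layer $i<R$ occurs only when no state of a higher layer is improvable. This pivot changes the signs of $\sigma_i,\dots,\sigma_{R-1}$, so afterwards every state of a higher layer is improvable.

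Consider the period from one reversal, inclusive, to the next one, exclusive. After each pivot in a layer below $i$, every state of layer $i$ must pivot before the next pivot in a layer below $i$. Let $k_i$ be the least number of pivots of a state of layer $i$ during the period. Then $k_0=1$ and $k_i\ge k_0+\dots+k_{i-1}$, whence $k_R\ge2^{R-1}$. There are $T-1$ periods.
\end{proof}

For the upper bounds, let $v^*$ be the optimal value and put
$$
\bar c_a:=c_a+\ga P_av^*-v^*(s_a)\ge0,\qquad e:=v-v^*\ge0,\qquad E:=\max_se(s).
$$
Each state has an action with $\bar c_a=0$, and
$$
e=\bar c_\pi+\ga P_\pi e,\qquad\Delta(a)=e(s_a)-\bar c_a-\ga P_ae .
$$
For a nonoptimal policy, choose a state with $e(s)=E$ and call the action used there the {\it witness}. A pivot has {\it scale} $i\in\mathbb Z$ if $2^{i-1}<E\le2^i$ before it. The following lemma is a form of the basic estimates of \cite{Ye,HMZ,Sch}.

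\begin{Lemma}\label{L3.1} {\rm (a)} The witness $a$ satisfies $\bar c_a\le E\le H\bar c_a$. Also $\de\ge E/H$.

{\rm (b)} A pivot at $s$ increases no value and decreases $e(s)$ by at least $\de$.

{\rm (c)} At each state there are at most $2H$ pivots of any one scale.
\end{Lemma}

\begin{proof}
The equation $E=\bar c_a+\ga P_ae$ gives the first claim. An action with $\bar c=0$ at the same state has advantage at least $E-\ga E$. This proves (a). If $\pi'$ is the policy after the pivot, then
$$
v^\pi-v^{\pi'}=(I-\ga P_{\pi'})^{-1}\de\mathbf 1_s\ge\de\mathbf 1_s,
$$
which is (b). For (c), note that $e(s)\le2^i$ at scale $i$, and each pivot of this scale at $s$ decreases $e(s)$ by more than $2^{i-1}/H$.
\end{proof}

By (a), an action is the witness at no more than $\log_2H+2$ scales. Together with (c) this gives Theorem \ref{T1.1}.

\begin{proof}[Proof of Theorem \ref{T2.3}]
Let the action $a$ leave the policy at $s$. Before the pivot $e(s)\le\bar c_a+\ga E$. By Lemma \ref{L3.1}, at all later times
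$$
e(s)\le\bar c_a+\ga E-(1-\ga)E\le\bar c_a,
$$
and hence $\Delta(a)\le0$. Thus each pivot removes a different action, and the $n$ actions of the final policy are never removed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.4}]
Let $h:=\lceil H\ln(2H)\rceil$, so that $\ga^h\le1/(2H)$. Let $W$ be the matrix whose row $s$ is $\sum_{a:\,s_a=s}P_a$. Its row sums are at most $A$, and $P_\pi\le W$ entrywise for every $\pi$. Fix a state $s$ and define
$$
\nu(a):=\sum_{t=0}^{h-1}W^t(s,s_a).
$$
Then $\sum_a\nu(a)\le\sum_{t<h}A^{t+1}\le2A^h$.

Suppose a pivot of scale $i$ occurs at $s$. Every action in use has $\bar c_a\le E\le2^i$. Expanding $e=\bar c_\pi+\ga P_\pi e$ for $h$ steps, we get
$$
\frac EH\le\de\le e(s)\le\sum_{a:\,\bar c_a\le2^i}\nu(a)\bar c_a+\frac E{2H}.
$$
Therefore
$$
\sum_{a:\,\bar c_a\le2^i}\nu(a)\bar c_a2^{-i}\ge\frac1{4H}.
$$
The sum of the left side over all $i\in\mathbb Z$ is at most $2\sum_a\nu(a)\le4A^h$. So the pivots at $s$ have at most $16HA^h$ different scales. It remains to apply Lemma \ref{L3.1}(c).
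\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.5}]
Put two actions in one class if they belong to the same state and have the same vector $(\lfloor nHP_a(s)\rfloor)_s$. There are at most $n(nH+1)^n$ classes, and $\|P_a-P_{a'}\|_1\le1/H$ within a class. Call $a$ {\it dominated} if its class contains an $a'$ with $\bar c_{a'}\le\bar c_a/2$.

If the witness $a$ is dominated, then
$$
\de\ge\Delta(a')=\bar c_a-\bar c_{a'}+\ga(P_a-P_{a'})e\ge\bar c_a/2-E/H\ge\bar c_a/2-\de,
$$
so $\de\ge\bar c_a/4$. When $a$ first becomes the witness, $\sum_se(s)\le nH\bar c_a$. Hence $a$ is the witness for at most $4nH$ pivots.

The undominated actions of a class have $\bar c_a$ within a factor $2$ of each other. Together they are witnesses at no more than $\log_2H+3\le3H$ scales. Thus the total number of pivots is at most
$$
4nmH+n(nH+1)^n\cdot3H\cdot2nH\le10\,nmH. \qedhere
$$
\end{proof}

\section{Examples}

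All costs in this section are nonnegative, so that
\begin{equation}\label{4.1}
\Delta(a)\le v(s_a)\quad\text{for every action } a.
\end{equation}
The costs depend on a small parameter $\rho>0$. The symbols $o(\cdot)$ and $O(\rho^t)$ refer to $\rho\to0$ with the discount, the sizes and the weights fixed. Each example uses finitely many strict inequalities, and we take $\rho$ small enough for all of them.

\medskip
{\bf Example 1.} We begin with one state that tries all its actions in turn. It rests on the known view of policy iteration as Newton's method (see \cite{Mad}). Let
$$
1\ge\kappa>\kappa_0>\dots>\kappa_J>\e,\qquad0<u_{j+1}\le\rho u_j .
$$
Give a state $x$ the actions $\kappa_ju_j+(1-\kappa_j)v(x)$, $0\le j\le J$. Under action $j$ we have $v(x)=u_j$, and action $i$ has advantage $\kappa_i(u_j-u_i)$. If $j<J$ and $\rho$ is small, the unique best action is $j+1$, and its advantage lies between $\e u_j$ and $\kappa u_j$. We call $x$ a {\it descending state} with values $u_0,\dots,u_J$ and rate $\kappa$. Starting from action $0$ with $J=m-n$ gives $N\ge m-n$ for $n\ge2$. With Theorem \ref{T2.3} this proves Theorem \ref{T1.3}(i).

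\medskip
{\bf Example 2.} Take descending states $X$ and $Y$ with values $\rho^{2j}$ and $\rho^{2j+1}$, $0\le j\le J$. With the sink there are three states and $2J$ spare actions. The states pivot alternately. Each pivot changes the sign of $\sigma=v(X)-v(Y)$ and has advantage at most $\kappa|\sigma|/(1-\rho)$. Since $\kappa$ can be arbitrarily close to $\e$, condition {\bf A2} holds with $T=2J$ and any prescribed $G<H$.

Let $\ga>1/2$, $n\ge8$, $m\ge2n$ and $f:=\lfloor n/2\rfloor$. Now $\e<\ga$, so we can also arrange {\bf A1} with $T=2J+1$. Apply Theorem \ref{T2.1} with $J=\lfloor m/8\rfloor$. There are at most $n$ states and at most $m/4+n/2\le m-n$ spare actions. Hence
\begin{equation}\label{4.2}
N(n,m,\ga)\ge2Jf\ge nm/24 .
\end{equation}
If $H\ge16$, apply Theorem \ref{T2.2} instead, with
$$
J=\lfloor m/16\rfloor,\qquad G=H/2,\qquad R=\min\bigl(\lfloor\log_2G\rfloor-2,\lfloor n/8\rfloor\bigr).
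$$
There are $f+2R+1\le n$ states and at most $m/8+5n/8\le m-n$ spare actions. We obtain $N\ge c\,nm\min(H,2^{n/8})$. Together with (\ref{4.2}) this proves Theorem \ref{T1.3}(ii).

\medskip
{\bf Example 3.} We now spread the actions of Example 2 over the leaves of two trees. Let $n,A,\Lambda,H$ be as in Theorem \ref{T1.4}(ii). Put $n_0:=2$ and $n_{d+1}:=q_dn_d$, where the $q_d\in[2,A]$ are powers of two, chosen so that $n_k$ is the largest power of two not exceeding $n/8$. Since $\lfloor\log_2A\rfloor\ge\frac12\log_2A$, this is possible with $k\le2\Lambda$.

The states are the sink and the nodes $(d,i)$, where $0\le d\le k$ and $i$ is taken modulo $n_d$. The children of $(d,i)$ are the $q_d$ nodes $(d+1,i')$ with $i'\equiv i\pmod{n_d}$. The roots are $X=(0,0)$ and $Y=(0,1)$. The leaf $(k,i)$, $0\le i<n_k$, is a descending state of rate $2\e$ with values $\rho^{i+jn_k}$, $0\le j\le A-1$.

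Put $\eta_d:=(2(k-d)+1)\e\le\ga$, and fix $\zeta>0$ so small that
\begin{equation}\label{4.3}
(1-\zeta)\eta_d>\eta_{d+1}+\e,\qquad0\le d<k .
\end{equation}
An inner node of depth $d$ has one action of cost zero for each child. The action that {\it points to} the child $(d+1,i')$ has weight $\ga-\eta_d$ on the node itself and weight $(1-\zeta)\eta_d$ on that child. It has weight $0$ on the child $(d+1,i'-n_d)$ and weight $\zeta\eta_d/q_d$ on each other child.

Let $T:=(A-1)n_k$. For $0\le t\le T$ we define a policy $\Pi_t$. Given a node $(d,i)$, let $t'$ be the least integer with $t'\ge t$ and $t'\equiv i\pmod{n_d}$. If the node is a leaf, it has value $\rho^{t'}$. Otherwise it points to $(d+1,t')$. The initial policy is $\Pi_0$.

We claim that from $\Pi_t$, $t<T$, the run pivots at the nodes $y_d:=(d,t)$ in the order $d=0,\dots,k$ and arrives at $\Pi_{t+1}$. Suppose that $y_0,\dots,y_{d_0-1}$ have already switched to their actions in $\Pi_{t+1}$. These actions have weight zero on the next node of the path. Hence only $y_{d_0},\dots,y_k$ can reach the leaf $y_k$, and all other nodes have value $O(\rho^{t+1})$. By (\ref{4.1}) their advantages are at most $O(\rho^{t+1})$. For $d_0\le d<k$ we have
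$$
(\eta_d+\e)v(y_d)=(1+o(1))(1-\zeta)\eta_dv(y_{d+1}),
$$
and these values have order $\rho^t$. The best action at $y_d$ is the only one with weight zero on $y_{d+1}$. It points to $(d+1,t+n_d)$, as in $\Pi_{t+1}$, and its advantage is $(1+o(1))(\eta_d+\e)v(y_d)$. The advantage at the leaf is at most $2\e v(y_k)=(\eta_k+\e)v(y_k)$ and at least $\e v(y_k)$. By (\ref{4.3}) the advantages decrease strictly along the path. So the next pivot is at $y_{d_0}$, which proves the claim.

Before the pivot at $y_0$, the value of this root has order $\rho^t$. After it, the value is $O(\rho^{t+2})$. The value of the other root has order $\rho^{t+1}$. So this pivot changes the sign of $\sigma$, and its advantage is at most $(1+o(1))(2k+2)\e|\sigma|$. The pivots at $y_1,\dots,y_k$ affect neither root. Since $2k+2\le6\Lambda$, condition {\bf A2} holds with $G=H/(7\Lambda)\ge8$ and $T\ge An/32$.

Apply Theorem \ref{T2.2} with $f=\lfloor n/2\rfloor$ and $R=\lfloor\log_2G\rfloor-2\le n/8$. The trees have at most $n/4$ nodes, so there are at most $n$ states in all. This proves Theorem \ref{T1.4}(ii).

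\medskip
{\bf Example 4.} We prove Theorem \ref{T1.2}. By (\ref{4.2}) we may assume that $H$ exceeds a large constant depending on $K$.

In the examples above, each costly action determines the largest value at one scale only. We now make it last for about $\ln H$ scales. The action sends the process from a hub to a set of valves, which return it to the hub. The valves open one at a time, and each opening lowers the value of the hub by a fraction of order $1/H$. Valves must be reused, yet a later and cheaper action must not profit much from those that are open now. We arrange this by placing the valves on rings whose lengths are three times distinct primes.

{\it Parameters.} Put
$$
D:=2K,\quad b:=2D\e,\quad g:=(3D-\tfrac12)\e,\quad\alpha:=1-2\e,\quad\kappa:=g/\alpha,
$$
$$
r:=1+12g,\qquad\ell_k:=br^{2k},\qquad w_k:=\ell_k-\ell_{k-1},\qquad J:=\lfloor m/16\rfloor .
$$
Let $L$ be the largest integer with $\ell_L\le\sqrt\e$. For large $H$,
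\begin{equation}\label{4.4}
c_1(K)H\ln H\le L\le c_2(K)H\ln H,\qquad D\max_{k\le L}w_k<\e/2 .
\end{equation}
The last inequality holds because $w_k\le(r^2-1)\sqrt\e$. Since $H\le n^{1/3}$, Chebyshev's estimate provides distinct primes $p_1,\dots,p_L$ in $(\sqrt n,2\sqrt n]$. A positive integer not exceeding $n^K$ is divisible by at most $D-1$ of them.

{\it The MDP $M$.} There are three {\it hubs} $x_j$, with $j$ taken modulo $3$. For each $1\le k\le L$ there are $3p_k$ {\it valves} $z_{k,j}$, with $j$ taken modulo $3p_k$. We say that $z_{k,j}$ is a valve of $x_j$ and that $z_{k,j-1}$ is its predecessor. The valve $z_{k,j}$ has two actions,
\begin{align*}
\text{closed:}&\quad\alpha v(x_j)+\mu\theta_kv(z_{k,j-1}),\\
\text{open:}&\quad(1-\kappa)v(z_{k,j})+\tfrac\kappa2v(x_{j+2}).
\end{align*}
Here $\theta_k:=2-k/L$, and $\mu\in(0,\e/2)$ is chosen last. For each integer $0\le j\le J+2$ the hub $x_j$ has the action
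$$
a_j:\quad\rho^j+(1-\ell_L-D\e)v(x_j)+\frac1\alpha\sum_{k=1}^Lw_kv(z_{k,j})+\frac\e\alpha\sum_{k=L-D+1}^Lv(z_{k,j-3}).
$$
All weights are nonnegative. For the three types of action their sums are
$$
\alpha+\mu\theta_k,\qquad1-\kappa/2,\qquad1-b+(\ell_L-b+D\e)(\alpha^{-1}-1),
$$
and each sum is at most $\ga$.

For $0\le j\le J$ and $0\le k\le L$, let $\Pi_{j,k}$ be the policy that uses $a_j,a_{j+1},a_{j+2}$ and whose open valves are exactly
$$
z_{1,j-1},\dots,z_{L,j-1}\quad\text{and}\quad z_{1,j},\dots,z_{k,j}.
$$
The initial policy is $\Pi_{0,0}$. Write $U_j:=\rho^j/b$, and let $F$ be the mean value of the three hubs.

In what follows, values and asymptotic formulas are computed at $\mu=0$. We first fix $\rho$ so that the resulting strict inequalities hold. The value of each policy is continuous in $\mu$, so they remain true for small $\mu>0$. Statements about runs refer to such a $\mu$.

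\begin{Lemma}\label{L4.1} For each $0\le j<J$, every run of $M$ passes consecutively through $\Pi_{j,0},\dots,\Pi_{j,L}$. It then replaces $a_j$ by $a_{j+3}$, closes the valves $z_{i,j-1}$ in some order, and arrives at $\Pi_{j+1,0}$. At $\Pi_{j,k}$ with $k<L$,
\begin{equation}\label{4.5}
\de=(1+o(1))\,gU_jr^{-2k},\qquad F=(1+o(1))\,U_jr^{-2k}/3 .
\end{equation}
Every policy that precedes $\Pi_{j,0}$ has $\de>U_j/4$.
\end{Lemma}

\begin{proof}
At $\mu=0$ a closed valve of $x_j$ has value $\alpha v(x_j)$, and an open one has value $v(x_{j+2})/2$. For any policy define
$$
\omega_j:=\sum_{i:\ z_{i,j}\text{ open}}w_i+\e\,\#\{i>L-D:\ z_{i,j-3}\text{ open}\}.
$$
Substituting the values of the valves gives
\begin{equation}\label{4.6}
\Delta(a_j)=(b+\omega_j)v(x_j)-\rho^j-\frac{\omega_j}{2\alpha}v(x_{j+2}).
\end{equation}
This is zero for the three hub actions in use, which determines the values of the hubs. For every $\mu$, the advantage of opening a closed valve $z_{i,j'}$ of $x_j$ is exactly
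\begin{equation}\label{4.7}
gv(x_j)-\tfrac\kappa2v(x_{j+2})+\kappa\mu\,\theta_iv(z_{i,j'-1}).
\end{equation}

{\it Values at $\Pi_{j,k}$.} Each ring has more than three valves, so $z_{i,j'}\ne z_{i,j'+3}$ for all $j'$. Hence $\omega_j=\ell_k-b$, $\omega_{j+1}=0$ and $\omega_{j+2}=D\e$. By (\ref{4.6}),
$$
v(x_{j+1})=U_{j+1},\quad v(x_{j+2})=(1+o(1))\frac{U_{j+1}}{6\alpha},\quad v(x_j)=(1+o(1))U_jr^{-2k}.
$$
All states except $x_j$ and its closed valves have value $o(\rho^j)$. By (\ref{4.1}) we may disregard them. Each closed valve of $x_j$ offers advantage $(g+o(1))v(x_j)$.

{\it The actions at $x_j$.} An action $a_{j'}$ at $x_j$ with $j'<j$ has negative advantage, because its cost exceeds $v(x_j)$. For $j'>j$ the advantage is $(b+\omega_{j'}+o(1))v(x_j)$.

Let $j'\ge j+6$. The valve $z_{i,j'}$ can be open only if $p_i$ divides $(j'-j)/3$, and $z_{i,j'-3}$ can be open only if $p_i$ divides $(j'-j-3)/3$. Both numbers are positive integers not exceeding $n^K$. By (\ref{4.4}),
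$$
b+\omega_{j'}\le b+(D-1)\bigl(\max_iw_i+\e\bigr)<g .
$$
For $j'=j+3$ we have $\omega_{j+3}=\e\max(0,k-L+D)$. Thus $b+\omega_{j+3}\le g-\e/2$ if $k<L$, and $b+\omega_{j+3}=g+\e/2$ if $k=L$. It follows that at $\Pi_{j,L}$ the run selects $a_{j+3}$. At $\Pi_{j,k}$ with $k<L$ it opens a valve of $x_j$, and (\ref{4.5}) holds.

{\it Which valve opens.} Since $\mu>0$, formula (\ref{4.7}) shows that the chosen valve maximizes $\theta_i$ times the value of its predecessor. The predecessor is a valve of $x_{j-1}=x_{j+2}$. Its value is $U_{j+1}/2$ if it is open and $(1+o(1))U_{j+1}/6$ if it is closed. As $1\le\theta_i\le2$, an open predecessor always wins. The closed valves of $x_j$ with an open predecessor are the $z_{i,j}$ with $i>k$, and $\theta_i$ is strictly decreasing. So $z_{k+1,j}$ opens and the run moves to $\Pi_{j,k+1}$.

{\it Closing the old valves.} Consider a policy that uses $a_{j+1},a_{j+2},a_{j+3}$ and whose open valves are all the $z_{i,j}$ and a nonempty subset of the $z_{i,j-1}$. All valves of $x_{j+1}$ are closed, so $v(x_{j+1})=U_{j+1}$. By (\ref{4.6}) and (\ref{4.7}) the advantages at this hub and at its valves are at most $gU_{j+1}<U_{j+1}/5$.

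Next, $\omega_{j+2},\omega_{j+3}\le D\e=b/2$. By (\ref{4.6}) the other two hubs have values at most $(1+o(1))U_{j+1}/(6\alpha)<U_{j+1}/5$. The same bound holds for all their valves except the open $z_{i,j-1}$, which have value $U_{j+1}/2$. Closing one of the latter has advantage greater than $U_{j+1}/4$. By (\ref{4.1}) every other advantage is less than $U_{j+1}/5$. Hence the run closes these valves one by one and reaches $\Pi_{j+1,0}$.

We have also shown that $\de>U_{j+1}/4$ during these closings. At each $\Pi_{j,k}$ the advantage has order $\rho^j$, which exceeds $U_{j+1}$ for small $\rho$. This gives the last assertion of the lemma.
\end{proof}

{\it Two copies.} Let $M'$ be a copy of $M$ with all costs divided by $r$. It has the same runs, with all values and advantages divided by $r$. We show that the union of $M$ and $M'$ satisfies {\bf A1} with $\sigma=F-F'$, where $F'$ is the mean value of the hubs of $M'$.

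Fix a run of the union and a level $\lambda>0$, and stop at the first policy with $\de\le\lambda$. All earlier pivots had advantage greater than $\lambda$. Therefore each copy stands at the first policy of its own run whose largest advantage is at most $\lambda$. We use the levels
$$
\lambda_{j,i}:=gU_jr^{1/2-i},\qquad0\le j<J,\quad0\le i\le2L-3,
$$
which decrease in the lexicographic order of $(j,i)$.

For large $H$ we have $\lambda_{j,i}<U_j/(4r)$. By Lemma \ref{L4.1}, at the level $\lambda_{j,i}$ the copy $M$ stands at $\Pi_{j,k}$ with the least $k\ge0$ such that $2k\ge i$. The copy $M'$ stands at $\Pi_{j,k'}$ with the least $k'\ge0$ such that $2k'+1\ge i$. Thus $\{2k,2k'+1\}=\{i,i+1\}$, and by (\ref{4.5})
$$
\sigma=(1+o(1))(-1)^i\,\frac{U_jr^{-i}(1-r^{-1})}3=(1+o(1))(-1)^i\,4r^{-3/2}\lambda_{j,i}.
$$
Since $4\ga r^{-3/2}>2$ for large $H$, we get $\ga|\sigma|>\lambda_{j,i}\ge\de$. For each $j$ the number of levels is even, so the signs alternate along the whole sequence. This is {\bf A1} with $T=J(2L-2)$.

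{\it The count.} The union has at most $7+12L\sqrt n$ states, including a common sink. By (\ref{4.4}) and $n\ge H^3$, this is at most $n/2$ for large $H$. It has at most $n/2+2J$ spare actions. Apply Theorem \ref{T2.1} with $f=\lfloor n/4\rfloor$. The resulting MDP has at most $n$ states and at most $3n/4+m/8\le m-n$ spare actions. Each of its runs has at least
$$
\lfloor n/4\rfloor\bigl(J(2L-2)-1\bigr)\ge c(K)\,nmH\ln H
$$
pivots. Theorem \ref{T1.2} is proved.

\section{Discussion}

The results determine the order of $N(n,m,\ga)$ in three regimes:
$$
\begin{array}{ll}
m-n,&\ga\le1/2,\ n\ge2;\\[2pt]
\Theta_K(nmH\ln H),&\ga>1/2,\ n\ge H^3,\ 2n\le m\le n^K;\\[2pt]
\Theta(nmH),&\ga>1/2,\ n\ge8\log_2H,\ m\ge(nH+1)^{n+1}.
\end{array}
$$
For all other parameters with $\ga>1/2$, $n\ge8\log_2H$ and $m\ge2n$, Theorems \ref{T1.1} and \ref{T1.3} leave a gap of a factor $O(\ln H)$. We do not know at which $m$ the logarithm disappears. In the model with $A$ actions per state, Theorem \ref{T1.4}(ii) is within a factor $O(\Lambda\ln H)$ of the upper bound, and we do not know the exact order there.

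It is instructive to compare with Howard's policy iteration, which needs $O(mH\ln(2H))$ iterations \cite{Sch}. Fix the discount. For $\ga\le1/2$ both algorithms stop after $O(m)$ iterations. For every $\ga>1/2$, $n\ge8$ and $m\ge2n$, Dantzig's rule needs $\Theta(nm)$. Thus the factor $n$ between the two known upper bounds reflects a real difference between the algorithms.

Two features of our examples cannot be avoided. The first is that some states have many actions, unless the horizon grows with $n$. This is forced by Theorem \ref{T2.4}. The second is that the costs have widely different sizes. If $\Gamma$ is the ratio of the largest to the smallest positive $\bar c_a$, then Lemma \ref{L3.1} bounds the number of pivots by $2nH(\log_2(H\Gamma)+2)$. A run of length $\Omega(nmH)$ therefore requires $H\Gamma\ge2^{\Omega(m)}$.

Finally, our examples use random transitions in an essential way. They give no lower bound for deterministic MDPs, where the order of the number of pivots remains open.

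\end{document}
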